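# Query-optimal quantum extraction of the top-k singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellante, Luongo and Zanero compute classical estimates of the top $k$ right singular vectors of an $n\times m$ matrix $A$ at a cost proportional to $km/(\epsilon\delta^2)$, where $\epsilon$ separates the singular values and $\delta$ is the error. Later tomography techniques lower this to $km/(\epsilon\delta)$. We show that, in the same input model,
$$\widetilde O\Big(\frac{\|A\|_F}{\delta}\Big(\frac{\sqrt k\,m}{\theta}+\frac{\min\{m,\|A\|_F^2/\theta^2\}}{\epsilon}\Big)\Big)$$
queries suffice, where $\theta$ bounds the retained singular values from below. We prove a matching lower bound for $k\epsilon\le\theta$. For $\delta=O(1/\sqrt k)$, we determine the query complexity of every individual spectrum up to logarithmic factors. We also remove a factor of $k$ from the best known run-time.

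**Keywords:** quantum computing, singular value decomposition, principal component analysis, tomography, query complexity

## 1 Introduction

The models of principal component analysis, correspondence analysis and latent semantic analysis are built from the leading singular vectors of a data matrix. The central theorem of Bellante, Luongo and Zanero [1] extracts $k$ of them in time
$$\widetilde O\Big(\frac{\|A\|}{\theta\sqrt p}\cdot\frac{\mu}{\epsilon}\cdot\frac{km}{\delta^2}\Big).$$
Here $p$ is the retained variance and $\mu$ is the normalization of the input. For the basic form of quantum access, $\mu$ equals $F=\|A\|_F$.

The best later bounds we know follow from the projector tomography of Chen, Gilyén and de Wolf [2] and the mixed-state tomography of van Apeldoorn et al. [3]. Both still multiply the dimension by the inverse gap. To state our results, let
$$\rho=\min\{m,F^2/\theta^2\},\qquad S_i=\sum_{j\ne i}\frac1{|\sigma_i-\sigma_j|},\qquad \mathbf S=(S_1,\dots,S_k).$$

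| Method | Queries, up to logarithms | Time |
|---|---|---|
| Via [2] | $\mu km/(\epsilon\delta)$ | same |
| Via [3] | $F^2m/(\theta\epsilon\delta)$ | polynomial |
| Theorem 8 | $(\mu/\delta)\min\{km/\theta+\rho/\epsilon,\ m/\epsilon\}$ | same |
| **Theorem 13** | $(F/\delta)(\sqrt k\,m/\theta+\rho/\epsilon)$ | polynomial |
| **Theorem 15** (known spectrum, $\delta\le1/\sqrt k$) | $F\lVert\mathbf S\rVert_2/\delta$ | polynomial |
| **Theorem 17** (lower bound, every spectrum) | $F\lVert\mathbf S\rVert_2/\delta$ | |

The main results are the last three rows. They rest on the fact that one query can serve all $k$ vectors, so that their costs add in quadrature. A block-encoding alone does not allow this: we show that it requires $\widetilde\Omega(\mu\|\mathbf S\|_1/\delta)$ queries. The additional saving of up to $\sqrt k$ over Theorem 8 concerns queries to the data, and we do not claim it for gates.

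For example, take $k$ singular values evenly spaced in $[1,2]$, with $F^2=O(k)$ and $m\ge k^{3/2}$. The bounds from [1], [2] and [3] are $k^{5/2}m/\delta^2$, $k^{5/2}m/\delta$ and $k^2m/\delta$. The true query complexity is $\widetilde\Theta(km/\delta)$.

Section 2 fixes the model and the tools. Section 3 contains the algorithms and lower bounds, and Section 4 applies them to data representation. The appendix discusses related work and the origin of the techniques.

## 2 Quantum preliminaries and notation

### 2.1 Notation

Let $A\in\mathbb R^{n\times m}$, with $n$ and $m$ powers of two, and let $M=A^TA$. The singular values are $\sigma_1\ge\dots\ge\sigma_m\ge0$, zeros included, and the right singular vectors are $v_1,\dots,v_m$.

In the *extraction problem* we are given $k,\theta,\epsilon,\delta$ and promised that
$$\sigma_k\ge\theta\ge\epsilon,\qquad \sigma_i-\sigma_{i+1}\ge\epsilon\quad(i\le k).$$
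We must output unit vectors with $\min_\pm\|\bar v_i\pm v_i\|\le\delta$ for all $i\le k$. The separation is implicit in [1], where estimates of precision $\epsilon$ label the vectors. By appending zero columns, we assume $k\le m/2$.

Let $\Lambda$ be a large multiple of $\log(nm\mu F/(\epsilon^2\delta))$. The notation $\widetilde O$ hides powers of $\Lambda$. Errors of size $e^{-\Omega(\Lambda)}$ are *negligible*. Our algorithms make polynomially many steps, so we omit such errors. "With high probability" means that failure is negligible.

We use two standard facts. First, a centered Gaussian vector has, with high probability, norm at most $O(\sqrt\Lambda)$ times its root mean square norm. Second, if a procedure lands within $\eta$ of a fixed target with probability $2/3$, then $O(\Lambda)$ repetitions give a point within $3\eta$ with high probability (the *median trick*).

Let $S_i'$ be the part of the sum $S_i$ with $\sigma_j>\theta/4$.

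**Claim 1 (Inverse gaps).** We have $S_i=\Theta(S_i'+m/\sigma_i)$, $\sum_{i\le k}S_i'=\widetilde O(\rho/\epsilon)$, and $\sum_{i\le k}1/\sigma_i=\widetilde O(1/\epsilon)$.

*Proof.* Each term omitted from $S'_i$ is at most $4/(3\sigma_i)$. Each of the $m-i\ge m/2$ terms of $S_i$ with $j>i$ is at least $1/\sigma_i$. At most $16\rho$ indices $j$ have $\sigma_j>\theta/4$, and for each of them the separation gives $\sum_{i\le k,\,i\ne j}1/|\sigma_i-\sigma_j|\le2(1+\ln k)/\epsilon$. Finally, $\sigma_i\ge(k+1-i)\epsilon$. ∎

### 2.2 Quantum preliminaries

**Data access.** We use the input model of [1].

**Definition 1 (Quantum access).** Quantum access to $A$, whose rows are $a_i$, consists of the number $F$ and of unitaries
$$|i\rangle|0\rangle\mapsto|i\rangle\sum_j\frac{a_{ij}}{\|a_i\|}|j\rangle,\qquad |0\rangle\mapsto\sum_i\frac{\|a_i\|}F|i\rangle.$$
A query is a possibly controlled use of one of these unitaries or its inverse, and takes time $\widetilde O(1)$. An algorithm must work for all unitaries that act in this way.

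A constant number of queries prepares $|A\rangle=F^{-1}\sum a_{ij}|i\rangle|j\rangle$, or implements a *block-encoding*: a unitary with top-left block $A/\mu$, where $\mu=F$. The data structure of [4] provides other values $\mu=\mu(A)$ [5], and Theorem 8 holds for those too. As in [1], run-times assume a QRAM, in which a vector of $\mathbb R^m$ is stored in time $\widetilde O(m)$ and then prepared in time $\widetilde O(1)$.

**Useful subroutines.** A unitary *prepares* a vector $y$, with $\|y\|\le1$, if its output on $|0\rangle$ has component $y$ where the ancillas are zero.

**Theorem 2 (Singular value estimation, SVE [4,5]).** On input $v_j$, phase estimation returns $\sigma_j$ to error $h$ with high probability, in time $\widetilde O(\mu/h)$. It can afterwards be repeated on the same register with finer precision.

**Theorem 3 (Singular value transformation [6]; see also [3, Lemmas 4–6]).** The following hold up to negligible error, also under the control of other registers.

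1. If $q$ is a real even polynomial bounded by $1$ on $[-1,1]$, then $q(\sqrt M/\mu)$ can be block-encoded with $O(\deg q)$ queries. A step from $0$ to $1$ across an interval of length $h$, in $x$ or in $|x|$, is realized by a $[0,1]$-valued polynomial of degree $O(\Lambda/h)$, which is even in the second case.
2. If $U$ prepares $y$ and $g\|y\|\le1/2$, then $O((1+g)\Lambda)$ uses of $U$ and $U^\dagger$ prepare $gy$.
3. Given unitaries preparing real vectors $y,y'$, the phase $e^{\mathrm i\lambda\langle y,y'\rangle}$ can be applied with $\widetilde O(1+|\lambda|)$ uses of them and their inverses.

A *Gaussian register of variance $\tau^2$* has wave function proportional to $e^{-\|w\|^2/4\tau^2}$. Its position $w$ has covariance $\tau^2I$. Its momentum $p$, the Fourier variable, has covariance $I/(4\tau^2)$. The phase $e^{\mathrm i\langle a,w\rangle}$ adds $a$ to the momentum, and $e^{-\mathrm i\langle p,a\rangle}$ adds $a$ to the position.

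These registers can be discretized. All our ideal states are Gaussians with polynomially bounded position and momentum moments, and we apply only Fourier transforms and diagonal phases to them. Sample each coordinate at $N$ points of spacing $\sqrt{2\pi/N}$. By Poisson summation, the discrete Fourier transform maps the periodized samples of a function to those of its Fourier transform. For a large polynomial $N$, periodization and rounding are negligible. The gate counts are therefore polynomial.

**Data output.** We need a tomography that remains informative with fewer than $m$ copies.

**Lemma 4 (Unbiased tomography).** With $N$ controlled uses of a unitary preparing $y\in\mathbb R^m$, and additional time $\widetilde O(m+N)$, one obtains $y+z$ with $\mathbb Ezz^T\preceq(2/N)I$.

*Proof.* Let $R$ apply independent random signs and then the Walsh–Hadamard transform. Use a control qubit to superpose $Ry$ with the uniform state, apply a Hadamard gate to the control, and measure. The outcome with sign $s=\pm1$, index $j$ and zero ancillas has probability $((Ry)_j+s/\sqrt m)^2/4$. Record $X=s\sqrt m\,R^Te_j$ in this case, and $X=0$ otherwise.

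Then $\mathbb E[X\mid R]=y$. For a unit vector $a$, the fourth-moment bound $\mathbb E(Ry)_j^2(Ra)_j^2\le3/m^2$ gives
$$\mathbb E\langle X,a\rangle^2=\tfrac12\sum_j\mathbb E\big[(m(Ry)_j^2+1)(Ra)_j^2\big]\le2.$$
Average $N$ samples taken with the same $R$, applying $R^T$ once at the end. ∎

## 3 Novel quantum methods

### 3.1 Locating the singular values

Fix a parameter $d$ with $\min\{m,16F^2/\theta^2\}\le d\le m$. It will be the effective dimension of the tomography noise.

**Lemma 5 (Spectral estimates).** With high probability, one can compute for all $i\le k$ numbers $\bar S_i$ and $\bar\sigma_i\in[0,\mu]$ such that
$$S_i'+2d/\sigma_i\le\bar S_i=O(S_i'+d/\sigma_i),\qquad|\bar\sigma_i-\sigma_i|\le1/(8\bar S_i),$$
in time $\widetilde O(\mu\rho/\epsilon+\mu\sum_i\bar S_i)$.

*Proof.* Run SVE with precision $\epsilon/16$ on the second register of $|A\rangle$, or on the maximally mixed state if $\rho=m$. This samples index $j$ with probability $\pi_j=\sigma_j^2/F^2$, or $\pi_j=1/m$. Take $N=\widetilde O(\rho)$ samples. By Chernoff's bound, every $j$ with $\sigma_j>\theta/8$ appears $(1\pm\frac12)N\pi_j$ times. The $k$ highest clusters of estimates identify $\sigma_1,\dots,\sigma_k$.

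Keep the estimates above $3\theta/16$. They include all samples with $\sigma_j>\theta/4$, and only samples with $\sigma_j>\theta/8$. Each kept sample outside cluster $i$ determines $1/(N\pi_j|\sigma_i-\sigma_j|)$ within a constant factor. The sum of these values is $\Omega(S_i')$ and $O(S_i'+\rho/\sigma_i)$, which yields $\bar S_i$.

Now repeat the sampling. When cluster $i$ first appears, refine that estimate to precision $1/(8\bar S_i)$. ∎

### 3.2 Extracting the singular vectors one at a time

A narrow spectral filter is expensive, but its range has small dimension. A few copies therefore give a classical estimate that is accurate inside that range, although very noisy outside it. We reload this estimate, apply a wider and cheaper filter, and measure more copies. We call the repetition of this step a *relay*.

Fix $i$ and write $v,\sigma,\bar\sigma,\bar S$ without the index. Let $\Pi_{\rm top}$ project onto the $v_j$ with $\sigma_j>\theta/4$, and put
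$$W=\Pi_{\rm top}+(d/m)(I-\Pi_{\rm top}).$$
Let $b$ be a large multiple of $\Lambda^2$, let $h_\ell=b^\ell/(2\bar S)$, and let $L$ be the least index with $h_L\ge2\mu$. Let $\Pi_\ell$ project onto the $v_j$ with $|\sigma_j-\bar\sigma|\le h_\ell$.

By Lemma 5, all other singular values are at distance at least $1/\bar S$ from $\sigma$, and $\sum_{j\ne i}v_j^TWv_j/|\sigma-\sigma_j|\le\bar S$. Also $\operatorname{tr}W\le2d$. Hence
$$\Pi_0=vv^T,\qquad\operatorname{tr}(W\Pi_\ell)\le d_\ell:=2\min\{b^\ell,d\}.$$

A *level-$\ell$ filter* is a function $P$ of $M$ with $\|P\|\le1$, $P=P\Pi_\ell$, and a block-encoding of cost $\widetilde O(\mu/h_\ell)$. Theorem 3, or SVE followed by a comparison, gives level-$\ell$ filters $0\preceq Q_\ell\preceq I$ equal to $1$ on singular values within $h_\ell/2$ of $\bar\sigma$. They satisfy
$$Q_0=vv^T,\qquad Q_L=I,\qquad Q_{\ell+1}\Pi_\ell=\Pi_\ell.$$
The differences $D_\ell=Q_\ell-Q_{\ell-1}$ are level-$\ell$ filters too, and they sum to $I-vv^T$.

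Define
$$\|w\|_\ell^2=\sum_{j=\ell}^Lb^{\ell-j}\|\Pi_jw\|^2.$$
By convention, $Q_{L+1}=\Pi_{L+1}=I$ and $\|w\|_{L+1}=\|w\|$. Then $\|\Pi_\ell w\|\le\|w\|_\ell\le\sqrt2\|w\|$, and
$$\mathbb Ezz^T\preceq\tau^2W\quad\Longrightarrow\quad\mathbb E\|z\|_\ell^2\le(L+1)d_\ell\tau^2.\tag{1}$$

**Lemma 6 (Loading).** If $P$ is a level-$\ell$ filter and $w$ is a stored vector with $\|w\|_\ell\le B$, then $Pw/(2B)$ can be prepared at cost $\widetilde O(\mu/h_\ell)$.

*Proof.* Put $B_j=b^{(j-\ell)/2}B$, so that $\|Q_jw\|\le B_j$. Start from $w/(2B_L)$. Given $Q_{j+1}w/(2B_{j+1})$, apply $Q_j$ and amplify by $\sqrt b$ to obtain $Q_jw/(2B_j)$. At level $\ell$, use $P$ in place of $Q_\ell$.

Each amplification makes $O(\sqrt b\,\Lambda)\le b$ calls, so the costs satisfy $T_j\le b\,(T_{j+1}+\widetilde O(\mu/h_j))$. Since $h_{j+1}=bh_j$, each level contributes $\widetilde O(\mu/h_\ell)$ to $T_\ell$. ∎

For use in Section 3.3, we allow a *cleaning* after each tomography. A cleaning with parameter $\tau$ replaces $x$ by $Kx+\tau N$. Here $N$ is an independent centered Gaussian with covariance at most $2W$, and $K\succeq0$ is a function of $M$ with $K^2\preceq W$ and $Kv=v$. It turns $y+z$, where $\mathbb Ezz^T\preceq\tau^2I$, into $Ky+z'$, where $\mathbb Ez'z'^T\preceq3\tau^2W$. When $d=m$, we take $K=W=I$ and $N=0$, so cleaning does nothing.

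**Lemma 7 (Relay).** Let $P$ be a level-$\ell$ filter, let $\|x\|_\ell\le B$ and $\|Px\|\le\beta\le B$, and let $\eta\in(0,1)$. With probability $1-\eta$, one obtains a vector within $\eta\beta$ of $K^{L-\ell+1}Px$. This takes $\widetilde O(\mu\bar SB/(\beta\eta^3))$ queries and at most $L+1$ cleanings. For $d=m$, the run-time obeys the same bound.

*Proof.* Let $\gamma^2=\eta^3\beta^2/(b(L+1)^4)$. By loading, tomography and cleaning, compute
$$w_\ell=KPx+z_\ell,\qquad w_j=KQ_jw_{j-1}+z_j\quad(\ell<j\le L),$$
with $\mathbb Ez_jz_j^T\preceq(\gamma^2/d_j)W$ conditionally on the past.

Call step $j$ good if $\|z_j\|_{j+1}\le\eta\beta/(L+1)$. By (1) and Markov's inequality, a correctly loaded step is bad with probability at most $\eta/(L+1)$.

The vector $y_j=w_j-z_j$ lies in the range of $\Pi_j$. Therefore $y_{j+1}=Ky_j+KQ_{j+1}z_j$. While all steps are good,
$$\|y_j-K^{j-\ell+1}Px\|\le(j-\ell)\eta\beta/(L+1),\qquad\|w_j\|_{j+1}\le4\beta.$$
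The second inequality justifies the next loading. The first shows that $w_L$ has the claimed accuracy.

Step $j$ needs $O(d_j\beta^2/\gamma^2)=\widetilde O(b^j/\eta^3)$ copies of its vector, normalized by $O(\beta)$. Each copy costs $\widetilde O(\mu\bar Sb^{-j})$, and the first step needs a further amplification by $O(B/\beta)$. For $d=m$, the classical work is absorbed because $m\le\mu\bar S$. ∎

**Algorithm 1: Extraction of one singular vector**

*Input:* Quantum access to $A$, the numbers $\bar\sigma,\bar S$, and a precision $\delta$.
*Output:* A unit vector within $\delta$ of $\pm v$.

1. Draw a standard Gaussian vector, clean it with $\tau=1$, and relay it with the filter $Q_0$. Normalize the result to obtain $x$, and set $\beta=1/4$.
2. For $\ell=1,\dots,L$, relay $x$ with the filter $D_\ell$ to obtain $\hat y_\ell$.
3. Replace $x$ by $x-\sum_\ell\hat y_\ell$.
4. Normalize $x$ and halve $\beta$. If $\beta>\delta$, return to step 2.

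**Theorem 8 (Fast top-k extraction).** The extraction problem can be solved with high probability in time
$$\widetilde O\Big(\frac{\mu\|\mathbf S\|_1}\delta+\frac{\mu\rho}\epsilon\Big)\le\widetilde O\Big(\frac\mu\delta\min\Big\{\frac{km}\theta+\frac\rho\epsilon,\ \frac m\epsilon\Big\}\Big).$$

*Proof.* We analyze Algorithm 1 for general $d$. Let $g$ be the cleaned vector of step 1. Its component $\langle v,g\rangle$ is Gaussian with variance at least $1$. By (1), with probability $0.9$ we have both $|\langle v,g\rangle|\ge1/20$ and $\|g\|_0\le B:=\sqrt{120(L+1)}$.

Lemma 7 with $\beta=B$ and $\eta=10^{-3}/B$ returns $\langle v,g\rangle v$ within $10^{-3}$. After normalization and the median trick, $\|x-v\|\le1/4$ for one choice of the sign of $v$.

Suppose now that $\|x-v\|\le\beta$. Since $D_\ell v=0$, we have $\|D_\ell x\|\le\beta$. Apply Lemma 7 with $B=\sqrt2$ and $\eta=1/(100L)$, followed by the median trick. The vector of step 3 is then within $0.03\beta$ of
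$$\langle v,x\rangle v+\sum_{\ell=1}^L(I-K^{L-\ell+1})D_\ell x.\tag{2}$$

Take $d=m$. The sum in (2) vanishes, so step 4 leaves an error below $\beta/2$. A round costs $\widetilde O(\mu\bar S/\beta)$. Sum over rounds and over $i$, and use Lemma 5 and Claim 1. ∎

### 3.3 Extracting the singular vectors jointly

So far, the state $|A\rangle$ has served only to sample singular values. It also gives a phase whose cost is a Frobenius norm, which is the source of the factor $\sqrt k$.

**Lemma 9 (Quadratic phase).** Let $G$ be a real symmetric matrix specified by control registers, and let $t\ge1$ and $\eta\in(0,1)$. With $\widetilde O(t/\eta)$ queries, one can apply a unitary that multiplies by $e^{\mathrm i\operatorname{tr}(MG)}$, up to error $\eta$, whenever $F\|AG\|_F\le t$.

*Proof.* The second register of $|A\rangle$ has state $\varrho=M/F^2$. For $X=F^2G$, we have $\operatorname{tr}(\varrho X)=\operatorname{tr}(MG)$ and $\operatorname{tr}(\varrho X^2)\le t^2$. We treat the positive and negative parts separately, so assume $X\succeq0$.

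Let $X_0$ be the spectral part of $X$ in $[0,t]$, and $X_j$ the part in $(2^{j-1}t,2^jt]$. Then $\operatorname{tr}(\varrho X_j)\le2^{1-j}t$. Dropping all $j>\lceil\log_2(8t/\eta)\rceil$ changes the phase by at most $\eta/4$.

One preparation of $|A\rangle$ prepares
$$y_j=\Big(I\otimes\sqrt{X_j/(2^jt)}\Big)|A\rangle,\qquad\|y_j\|^2\le2\cdot4^{-j}.$$
Thus $y_j'=2^{j-2}y_j$ can be prepared with $\widetilde O(2^j)$ queries. Since $\operatorname{tr}(\varrho X_j)=16\cdot2^{-j}t\,\|y_j'\|^2$, Theorem 3 applies this phase at cost $\widetilde O(2^j+t)$. Sum over $j$. ∎

Each algorithm below calls Lemma 9 only $\widetilde O(1)$ times. We choose $1/\eta=\widetilde O(1)$ so that these calls change the output distribution by at most $1/10$, and we analyze them as exact. When a cost is bounded in expectation, we stop at ten times that bound. A final median trick restores high success probability.

For $u\le F$, call a symmetric matrix $H$ *$u$-cheap* if, for every $X\in\mathbb R^{m\times s}$ and $\tau>0$, one can sample $HX+N$ with an expected
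$$\widetilde O\Big(\frac Fu\Big(\frac{\sqrt m}\tau\|X\|_F+m\sqrt s\Big)\Big)\tag{3}$$
queries and $\widetilde O(1)$ calls to Lemma 9. The columns of $N$ must be i.i.d. centered Gaussians, with a covariance at most $\tau^2I$ that does not depend on $X$.

**Lemma 10 (Cheap matrices).**

1. If $C$ is known, $\|AC\|=O(1)$ and $\|C\|=O(1/u)$, then $C^TMC$ is $u$-cheap.
2. If $H$ is $u$-cheap, so is $Y^THY+Y'$, for known $Y$ of norm $O(1)$ and known symmetric $Y'$.
3. If $H$ is $u$-cheap and $\|H\|\le1$, so is $q(H)$, for any polynomial whose degree and maximum modulus on $[-1,1]$ are $\widetilde O(1)$.

*Proof.* For part 1, take a Gaussian register $Z\in\mathbb R^{m\times s}$ of variance $1/(4\tau^2)$. Apply Lemma 9 with $G=\frac12C(XZ^T+ZX^T)C^T$ and measure the momentum. The outcome is $C^TMCX$ plus noise of variance $\tau^2$ per entry. The cost follows from $\|AG\|_F=O(\|XZ^T\|_F/u)$ and $\mathbb E\|XZ^T\|_F^2=m\|X\|_F^2/(4\tau^2)$.

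Part 2 is classical processing. For part 3, expand $q$ in Chebyshev polynomials and run $X_{t+1}=2HX_t-X_{t-1}$ with noisy products. After $j$ further steps, a noise term has been multiplied by a Chebyshev polynomial of the second kind, of norm at most $j+1$. It therefore suffices to reduce $\tau$ by a polylogarithmic factor. All iterates then have expected Frobenius norm at most $\|X\|_F+\tau\sqrt{ms}$, which gives (3). ∎

**Lemma 11 (Joint cleaning).** Let $\Phi$ be $u$-cheap, with $0\preceq\Phi\preceq\Pi$ for a projector $\Pi$ of rank at most $r$, where $1\le r\le m$. Let $J=\log_2m$. One can sample $\Phi^JX+N$, where the columns of $N$ are i.i.d. centered Gaussians with covariance at most $\Pi+(r/m)I$, at expected cost
$$\widetilde O\Big(\frac Fu\Big(\sqrt m\,\|X\|_F+\frac m{\sqrt r}\|\Phi X\|_F+m\sqrt s\Big)\Big).$$

*Proof.* Starting from $X_0=X$, compute $X_t=\Phi X_{t-1}+N_t$ for $t=1,\dots,J$, with $\tau_t^2=\max\{2^{-t},r/m\}/J$. Every noise term except the last is multiplied by $\Phi$, which gives the covariance bound. For $t\ge1$,
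$$\mathbb E\|X_t\|_F^2\le\|\Phi X\|_F^2+sr+sm\tau_t^2.$$
Substitute this in (3), using $\tau_{t+1}^2\ge\max\{\tau_t^2/2,\ r/(mJ)\}$. ∎

A polynomial in $M$ with a step near $\theta^2$ has degree growing with $\|A\|/\theta$. We avoid that factor by learning a preconditioner. Sampling as in Lemma 5 reveals $\sigma_k$ within $\epsilon/16$, and raising $\theta$ only lowers our bounds. We may thus assume $\theta\le\sigma_k\le2\theta$.

**Lemma 12 (High-pass filters).** Fix constants $0<c<c'\le1$. After a preprocessing with $\widetilde O(F\sqrt k\,m/\theta)$ expected queries, we have with high probability a $\theta$-cheap function $\Phi$ of $M$ with $0\preceq\Phi\preceq I$. It equals $0$ on singular values at most $c\theta$, and $1$ on those at least $c'\theta$.

*Proof.* We maintain $u$ and a known matrix $C$ such that
$$\tfrac12I\preceq C^T(M+u^2I)C\preceq2I.\tag{4}$$
Initially $u=F$ and $C=I/F$. By (4) and Lemma 10, $H=\frac12C^TMC$ is $u$-cheap, and $0\preceq H\preceq I$. Put $\alpha=10^{-6}$. While $u>2\theta/\sqrt\alpha$, we halve $u$ as follows.

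*Estimating $H$.* The $(k+1)$-th eigenvalue of $H$ is at most $\sigma_{k+1}^2/u^2\le\alpha$. Let $\Psi$ be a step polynomial in $H$ that is $0$ up to $\alpha$ and $1$ from $2\alpha$ on. It is $u$-cheap and has rank at most $k$.

Let $Z$ be a standard Gaussian matrix with $s=O(k+\Lambda)$ columns. Apply Lemma 11 with $\Psi$ and $r=k$ to $Z/\sqrt\alpha$, and multiply the result by $\sqrt\alpha$. Then take a noisy product with $H$, using $\tau^2=\alpha k/m$. The expected cost is $\widetilde O(F\sqrt k\,m/u)$.

The resulting columns are i.i.d. centered Gaussians. Their covariance has trace $O(k)$. It is within $3\alpha$ of $H\Psi^{2J}H$ in operator norm, and hence within $4\alpha$ of $H^2$.

For Gaussian vectors with covariance of norm $O(1)$ and trace $O(k)$, the empirical covariance of $O((k+\Lambda)/\alpha^2)$ samples has operator-norm error at most $\alpha$ with high probability [7]. Positive matrices satisfy $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$. So the square root $\widetilde H$ of the empirical covariance has $\|\widetilde H-H\|\le\sqrt{5\alpha}<1/200$.

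*Updating $C$.* The matrix $R=2H+u^2C^TC/4$ equals $C^T(M+u^2I/4)C$, so $R\succeq I/8$. The known matrix $\widetilde R=2\widetilde H+u^2C^TC/4$ is within $1/100$ of $R$. Hence $C\widetilde R^{-1/2}$ satisfies (4) with $u/2$.

*Building $\Phi$.* The loop ends with $u=\Theta(\theta)$, and its costs form a geometric series. The cheap matrix $H_1=\frac12C^T(M+u^2I)C$ has spectrum in $[1/4,1]$. Its inverse is a Neumann series in $I-H_1$ with $O(\Lambda)$ terms, up to negligible error. Therefore
$$u^2(M+u^2I)^{-1}=\tfrac12(uC)H_1^{-1}(uC)^T$$
is cheap. The singular values $c\theta$ and $c'\theta$ correspond to eigenvalues of this matrix a constant distance apart. A step polynomial of degree $O(\Lambda)$ gives $\Phi$. ∎

**Algorithm 2: Joint top-k extraction**

*Input:* Quantum access to $A$ and the parameters $k,\theta,\epsilon,\delta$.
*Output:* Unit vectors within $\delta$ of $\pm v_1,\dots,\pm v_k$.

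1. Apply Lemma 5 with $d=\min\{m,16F^2/\theta^2\}$.
2. Build the filters $\Phi$ and $\Phi'$ of Lemma 12 for $(c,c')=(\frac14,\frac12)$ and $(\frac12,1)$, respectively.
3. Run the $k$ instances of Algorithm 1 in lockstep. Perform their cleanings together by Lemma 11, with $K=\Phi^J$.
4. In each round, just before normalizing, multiply the $k$ current vectors by $\Phi'$, with noise of norm at most $\beta/100$ per vector.

**Theorem 13 (Joint top-k singular vectors extraction).** Given quantum access to $A$, the extraction problem can be solved with high probability, with polynomially many gates and
$$\widetilde O\Big(\frac F\delta\Big(\frac{\sqrt k\,m}\theta+\frac\rho\epsilon\Big)\Big)$$
queries.

*Proof.* To clean vectors $x_i$ with parameters $\tau_i$, apply Lemma 11 to the columns $x_i/\tau_i$, with $\Pi=\Pi_{\rm top}$ and $r=d$, and scale back. This is a valid cleaning, because $K^2\preceq W$, $Kv_i=v_i$ and $\Pi_{\rm top}+(d/m)I\preceq2W$. The proof of Theorem 8 thus applies up to (2).

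The sum in (2) is supported on singular values below $\theta/2$. The filter $\Phi'$ annihilates it and fixes $v$. The new vector is within $0.04\beta$ of $\langle v,x\rangle v$, so the error again halves in each round.

The relays and Lemma 5 cost $\widetilde O(F\sum_i\bar S_i/\delta+F\rho/\epsilon)$. Since $d=O(\rho)$, Claim 1 bounds this by $\widetilde O(F\rho/(\epsilon\delta))$.

Each vector to be cleaned has the form $x_i=y+z$, with $\mathbb Ezz^T\preceq\tau_i^2I$ and $\|y\|^2=\widetilde O(d\tau_i^2)$. Indeed, $y=0$ for the initial Gaussian vector, and in a relay $\|y\|=O(\beta)$ and $3\tau_i^2=\gamma^2/d_j\ge\gamma^2/(2d)$. The scaled columns therefore satisfy
$$\mathbb E\|X\|_F^2=\widetilde O(km),\qquad\mathbb E\|\Phi X\|_F^2=\widetilde O(kd).$$
So each of the $\widetilde O(1)$ joint cleanings costs $\widetilde O(F\sqrt k\,m/\theta)$, as does step 2.

In step 4, $\|X\|_F=O(\sqrt k)$ and $1/\tau=\widetilde O(\sqrt m/\beta)$. By (3), the cost is $\widetilde O(F\sqrt k\,m/(\theta\beta))$. Summing over the rounds proves the bound. ∎

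### 3.4 Adapting to the spectrum

Theorem 13 shares queries only for the directions with small singular values. To share them at every scale, we run the relay coherently, apply one joint phase, and run the relay backwards. This measures each residual most precisely in the directions whose singular values are closest to $\sigma_i$.

In this subsection $d=m$ and $\mu=F$. For each fixed $i$, put
$$\|w\|_*^2=\|w\|^2+\|Aw\|^2/\sigma^2.$$
Filters and norms always refer to the index $i$ under discussion.

**Lemma 14 (Coherent relay).** There is $\Gamma=\widetilde O(1)$ such that the following hold with high probability.

1. Let $P$ be a level-$\ell$ filter, $\|a\|_\ell\le B$ and $\gamma\le B$. Then $\widetilde O(F\bar SB/\gamma)$ queries give $\hat y$ with $\|\hat y-Pa\|_*\le\gamma$.
2. Let $r_i=(M-\bar\sigma_i^2I)x_i$, where $x_i$ is known and $\|x_i\|_*\le2$. Let $\omega_i>0$ satisfy $\omega_i\|\Pi_jr_i\|=\widetilde O(b^j)$ for all $j$. Then
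$$\widetilde O\Big(F\sum_i\bar S_i+F\Big(\sum_i\omega_i^2\sigma_i^2\Big)^{1/2}\Big)$$
queries give, for all $i$ and $0\le j\le L$, vectors $a_{ij}$ with $\|a_{ij}-Q_{j+1}r_i\|_j\le\Gamma b^j/\omega_i$.

*Proof.* Take Gaussian registers $w_0,\dots,w_L$ of variances $d_jb^{-2j}$, with initial positions $z_j$ and momenta $p_j$. For $j=1,\dots,L$, apply the shear $w_j\mapsto w_j+Q_jw_{j-1}$. Afterwards,
$$w_j=z_j+\sum_{t<j}Q_{t+1}z_t,\qquad\zeta:=w_L=\sum_{t=0}^LQ_{t+1}z_t.$$
By (1), $\mathbb E\|z_t\|_{t+1}^2\le4b(L+1)$. Since $m/\bar S\le\sigma$,
$$\mathbb E\|AQ_{t+1}z_t\|^2\le(\bar\sigma+h_{t+1})^2d_{t+1}d_tb^{-2t}\le(2\sqrt b\,\bar\sigma+bm/\bar S)^2=\widetilde O(\sigma^2).$$
Apply (1) to the momenta as well. For some $\Gamma=\widetilde O(1)$, each of the following holds with high probability:
$$\|w_j\|_{j+1}\le\Gamma,\qquad\|\zeta\|_*\le\Gamma,\qquad\|p_j\|_j,\ \|p_j\|_{j+1}\le\Gamma b^j.$$

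Shear $j$ is the phase $\exp(-\mathrm i\langle Q_{j+1}p_j,Q_jw_{j-1}\rangle)$, controlled by the commuting variables $p_j$ and $w_{j-1}$. Load both vectors by Lemma 6 and use Theorem 3. This costs $\widetilde O(b^jF/h_j)=\widetilde O(F\bar S)$. The circuit is correct wherever the norm bounds hold, so its error on the ideal state is negligible.

For part 1, first add $\Gamma Pa/\gamma$ to register $\ell$ by the same method. All later filters fix this vector. The position bounds, and hence the costs, grow by a factor $O(B/\gamma)$. Measure $w_L$ and output $\gamma w_L/\Gamma=Pa+\gamma\zeta/\Gamma$.

For part 2, run the shears for every $i$, apply $\exp(\mathrm i\sum_i\omega_i\langle r_i,\zeta_i\rangle)$, and undo the shears. The net effect adds $\omega_iQ_{j+1}r_i$ to the momentum of register $j$ of instance $i$. Measuring this momentum and dividing by $\omega_i$ gives $a_{ij}$.

When shear $j$ is undone, $w_{j-1}$ is distributed as in the forward pass, and $p_j$ is shifted by a vector of norm $\widetilde O(b^j)$. So the backward pass also costs $\widetilde O(F\bar S)$.

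The part of the joint phase that needs queries is $\operatorname{tr}(MG)$, with $G=\frac12\sum_i\omega_i(\zeta_ix_i^T+x_i\zeta_i^T)$. The $\zeta_i$ are independent centered Gaussians, so the cross terms vanish and
$$\mathbb E\|AG\|_F^2\le\sum_i\omega_i^2\sigma_i^2\,\mathbb E\|\zeta_i\|_*^2.$$
Gaussian concentration and Lemma 9 give the remaining cost. ∎

The next algorithm is a Newton iteration on $x$ and $\bar\sigma$, and it needs pieces of the resolvent. Put $\kappa_\ell=\bar\sigma b^{\ell-1}/(8\bar S)$ and
$$G_0=Q_0,\qquad G_\ell=\kappa_\ell D_\ell(M-\bar\sigma^2I)^{-1}\quad(\ell\ge1).$$
For $\ell\ge1$, we take $G_\ell$ to be zero on singular values within $h_{\ell-1}/2$ of $\bar\sigma$, where $D_\ell$ vanishes. At any other singular value $s$, its modulus is at most $\bar\sigma/(2(s+\bar\sigma))$. Hence, for all $\ell\ge0$,
$$\|G_\ell w\|_*\le\sqrt2\,\|w\|_\ell.\tag{5}$$

Each $G_\ell$ is a level-$\ell$ filter. Indeed, if the even polynomial $q(s)$ implements $D_\ell$, then $\kappa_\ell(q(s)-q(\bar\sigma))/(s^2-\bar\sigma^2)$ is an even polynomial of lower degree. It approximates $G_\ell$ outside the central window. Inside the window it is negligible, by Markov's inequality for the derivative of a polynomial.

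**Algorithm 3: Spectrum-adapted extraction**

*Input:* Quantum access to $A$, the numbers $\bar\sigma_i,\bar S_i$ for $d=m$, and a precision $\delta$.
*Output:* Unit vectors within $\delta$ of $\pm v_1,\dots,\pm v_k$.

1. For each $i$, estimate $Q_0g$ for a standard Gaussian $g$ by Lemma 14(1), with $\gamma=1/100$. Repeat until the result has norm at least $1/2$, and normalize it to obtain $x$. Set $\beta=1/8$.
2. Apply Lemma 14(2) to all $i$ together, with $\omega=100\,bL\Gamma\bar S/(\bar\sigma\beta)$.
3. For each $i$ and $0\le\ell\le L$, obtain an estimate $\hat y_\ell$ of $G_\ell a_{i\ell}/\kappa_\ell$ by Lemma 14(1), with $\gamma=\beta/(8L)$.
4. For each $i$, add $\kappa_0\langle x,\hat y_0\rangle/(2\bar\sigma)$ to $\bar\sigma$, capping it at $F$. Then replace $x$ by the normalization of $x-\sum_{\ell\ge1}\hat y_\ell$.
5. Halve $\beta$. If $\beta>\delta/2$, recenter the filters and return to step 2.

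**Theorem 15 (Spectrum-adapted top-k extraction).** If the singular values are known, the extraction problem can be solved with high probability, with polynomially many gates and
$$\widetilde O\big(F\|\mathbf S\|_2/\delta+F\|\mathbf S\|_1\big)$$
queries. For $\delta\le1/\sqrt k$, this is $\widetilde O(F\|\mathbf S\|_2/\delta)$. Unknown singular values add $\widetilde O(F\rho/\epsilon)$ queries.

*Proof.* Write $x=cv+e$ with $e\perp v$. We maintain
$$\|e\|_*\le\beta,\qquad|\bar\sigma-\sigma|\le\beta/\bar S.$$
Both hold after step 1, which needs $O(\Lambda)$ trials. They imply $7/8\le\bar\sigma/\sigma\le9/8$ and $\|x\|_*\le2$. The residual $r=(M-\bar\sigma^2I)x$ satisfies
$$\|\Pi_jr\|\le|\sigma^2-\bar\sigma^2|+h_j(\|Ae\|+\bar\sigma\|e\|)\le5\sigma\beta b^j/\bar S.$$
So Lemma 14(2) applies, and step 2 costs $\widetilde O(F\|\mathbf S\|_1+F\|\mathbf S\|_2/\beta)$. It gives
$$\|a_{i\ell}-Q_{\ell+1}r\|_\ell\le0.08\,\kappa_\ell\beta/L.$$
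In particular, $\|a_{i\ell}/\kappa_\ell\|_\ell=\widetilde O(\beta)$, so step 3 costs $\widetilde O(F\|\mathbf S\|_1)$. By (5),
$$\|\hat y_\ell-G_\ell r/\kappa_\ell\|_*\le\beta/(4L).$$

For $\ell\ge1$, we have $G_\ell r/\kappa_\ell=D_\ell x$, and these vectors sum to $e$. Thus $x-\sum_{\ell\ge1}\hat y_\ell$ is within $\beta/4$ of $cv$ in the norm $\|\cdot\|_*$. Its length exceeds $1/2$, so the new $e$ has $\|e\|_*\le\beta/2$.

For $\ell=0$, we have $\langle x,G_0r\rangle=c^2(\sigma^2-\bar\sigma^2)$. The new error of $\bar\sigma$ is therefore at most
$$|\sigma-\bar\sigma|\,\Big|\frac{c^2(\sigma+\bar\sigma)}{2\bar\sigma}-1\Big|+\frac{\kappa_0\beta}{8\bar\sigma}\le\frac\beta{4\bar S}+\frac\beta{4\bar S}.$$
This restores the invariant with $\beta/2$.

At termination, $x$ is within $\sqrt2\beta\le\delta$ of $\pm v$. The last two statements follow from $\|\mathbf S\|_1\le\sqrt k\|\mathbf S\|_2$ and Lemma 5. ∎

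### 3.5 Lower bounds

We hide many bits in small rotations between singular vectors with nearby singular values. Such rotations change the oracles very little.

**Lemma 16 (Identification).** Let $N\ge2$ unitaries $O_z$ on $\mathbb C^D$ lie within operator distance $\eta$ of a fixed unitary $O$. Identifying $z$ with probability $2/3$ requires $T=\Omega(\log N/(\eta\log 2D))$ queries, even with controls and inverses.

*Proof.* Any two final states are within $2T\eta$, so $T\eta=\Omega(1)$. This settles bounded $N$.

Expand the final state in powers of $O_z-O$ and its adjoint. The terms of order $j$ have total norm at most $\binom Tj\eta^j\le(eT\eta/j)^j$. Those of order above $s=\lceil2eT\eta\rceil+3$ thus contribute at most $1/8$.

The rest is a vector-valued polynomial of degree at most $s$ in $2D^2$ variables. It lies in a fixed subspace $V$ of dimension at most $(2D^2+1)^s$. The projector $E_z$ onto answer $z$ then satisfies $\operatorname{tr}(E_z\Pi_V)\ge(\sqrt{2/3}-1/8)^2\ge4/9$. Summing over $z$ gives $4N/9\le(2D^2+1)^s$, and $s=O(T\eta)$. ∎

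**Theorem 17 (Lower bounds for every spectrum).** There is a constant $\delta_0>0$ with the following property. Fix $\delta\le\delta_0$ and any list of singular values of an $n\times m$ matrix with $\sigma_1>\dots>\sigma_{k+1}$. Consider algorithms that solve the extraction problem with probability $2/3$ on all matrices with these singular values.

1. With quantum access, they need $\widetilde\Omega(F\|\mathbf S\|_2/\delta)$ queries.
2. With only a black-box block-encoding of $A/\mu$, where $\mu\ge2\sigma_1$, they need $\widetilde\Omega(\mu\|\mathbf S\|_1/\delta)$ queries.

The hidden factors are polylogarithmic in $nm$.

*Proof.* *Choosing a scale.* Let $N_i(t)$ count the $j\ne i$ with $|\sigma_j-\sigma_i|\le t$. Let $s_i=\max_tN_i(t)/t$, and let $n_i$ be the count at a maximizing $t$. The $j$-th smallest distance from $\sigma_i$ is at least $j/s_i$, so $S_i\le(1+\ln m)s_i$.

Discard the $i\le k$ with $s_i<\max_js_j/k$. Group the others by dyadic ranges $s_i\in[s,2s)$ and $n_i\in[q,2q)$. There are $O(\log^2m)$ groups. For part 1, choose a group $\mathcal I$ with $\sqrt{|\mathcal I|}\,s=\widetilde\Omega(\|\mathbf S\|_2)$. For part 2, choose one with $|\mathcal I|s=\widetilde\Omega(\|\mathbf S\|_1)$. With $t=2q/s$, every $i\in\mathcal I$ has $N_i(t)\ge q$ and $N_i(2t)<8q$.

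*Forming blocks.* Choose a maximal set of centers in $\mathcal I$ whose singular values are more than $2t$ apart. Assign every index within $2t$ of some center to a nearest center. The resulting blocks are disjoint, cover $\mathcal I$, and have between $q+1$ and $8q$ elements.

In a block containing $f$ elements of $\mathcal I$, mark $\max\{1,\lfloor f/2\rfloor\}$ of them. The total number $a$ of marked indices is at least $|\mathcal I|/3$. The number $\nu$ of pairs of an unmarked and a marked index in the same block lies in $[aq/2,8aq]$.

*Hiding the bits.* Let $Z$ have entries $\pm1$ on these pairs, with the marked indices as columns, and zeros elsewhere. Require each block to have norm at most $C_0\sqrt q$. A random sign matrix with sides at most $8q$ has expected norm $O(\sqrt q)$. So for a large constant $C_0$, each block admits at least half of its sign patterns, and at least two.

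This leaves at least $2^{\nu/2}$ matrices. A Hamming ball of radius $\nu/20$ has at most $2^{0.29\nu}$ points. Greedy selection gives at least $\max\{2,2^{\nu/5}\}$ matrices at pairwise Hamming distance above $\nu/20$.

Put $X_Z=10\delta(Z-Z^T)/\sqrt q$. Then $\|X_Z\|=O(\delta)$ and $\|X_Z\|_F=O(\delta\sqrt a)$. Choose $\delta_0$ so that $\|X_Z\|\le1/10$. The exponential series gives
$$\|e^{X_Z}-e^{X_{Z'}}-(X_Z-X_{Z'})\|_F\le(e^{0.1}-1)\|X_Z-X_{Z'}\|_F.$$
For distinct selected matrices, $\|Z-Z'\|_F^2\ge aq/10$. The marked columns of $e^{X_Z}-e^{X_{Z'}}$ therefore have Frobenius norm at least
$$8.5\,\delta\|Z-Z'\|_F/\sqrt q>2\delta\sqrt a.$$
Some marked column thus differs by more than $2\delta$. Changing its sign cannot help, because both exponentials are within $1/10$ of $I$. Estimates of the first $k$ columns of $e^{X_Z}$ to error $\delta$ therefore identify $Z$.

*The matrices.* Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ have rank $r\le n$. Obtain $X_Z'$ from $X_Z$ by zeroing the blocks that contain a zero singular value. Let $U\in\mathbb R^{n\times m}$ consist of $r$ normalized Hadamard columns, with signs to be chosen, followed by zero columns. Then
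$$A_Z=Ue^{X_Z'}\Sigma e^{-X_Z}$$
has the prescribed singular values, and its right singular vectors are the columns of $e^{X_Z}$.

Put $\Delta_Z=e^{X_Z'}\Sigma e^{-X_Z}-\Sigma$. On a block without a zero, $\Sigma$ is within $2t$ of a multiple of the identity. On a block with a zero, it has norm at most $4t$. In both cases the block of $\Delta_Z$ has at most $4t$ times the operator and Frobenius norms of the block of $X_Z$. Hence
$$\|\Delta_Z\|=O(t\delta),\qquad\|\Delta_Z\|_F=O(t\delta\sqrt a).$$

*Part 1.* Choose the column signs of $U$ at random. By Hoeffding's inequality for vectors, with probability $0.9$ all rows of $U\Delta_Z$ have norm $O(\|\Delta_Z\|_F\sqrt{\log(2n)/n})$. Fix signs for which this holds for at least $90\%$ of the selected $Z$, and keep those.

Every row of $U\Sigma$ has norm $F/\sqrt n$. So the normalized rows and the row-norm state of $A_Z$ are within $\eta=\widetilde O(t\delta\sqrt a/F)$ of those of $U\Sigma$. Compose fixed oracles for $U\Sigma$ with the plane rotations between corresponding states. This gives valid oracles for $A_Z$ within distance $\eta$ of the fixed ones. Lemma 16 yields
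$$T=\widetilde\Omega(aq/\eta)=\widetilde\Omega(F\sqrt a\,s/\delta).$$

*Part 2.* For $Y=A_Z/\mu$, use the block-encoding
$$\begin{pmatrix}Y&\sqrt{I-YY^T}\\\sqrt{I-Y^TY}&-Y^T\end{pmatrix}.$$
By the power series of the square root, it is $O(1)$-Lipschitz on $\|Y\|\le1/2$. So $\eta=O(t\delta/\mu)$, and Lemma 16 gives $T=\widetilde\Omega(\mu as/\delta)$. ∎

**Corollary 18 (Optimality of Theorem 13).** Let $2\le k\le m/2$, $n\ge m$, $k\epsilon\le\theta$, $F^2\ge8k\theta^2$ and $\delta\le\delta_0$. The worst-case query complexity of the extraction problem is
$$\widetilde\Theta\Big(\frac F\delta\Big(\frac{\sqrt k\,m}\theta+\frac\rho\epsilon\Big)\Big).$$

*Proof.* Take $\sigma_i=\theta+(k-i)\epsilon$ for $i\le k$, then $\lfloor\rho/2\rfloor$ values equal to $\theta-\epsilon$, and then zeros. The squares sum to at most $F^2$. Raise $\sigma_1$ until they sum to $F^2$. Now $S_i\ge m/(4\theta)$ for $2\le i\le k$, and $S_k\ge\lfloor\rho/2\rfloor/\epsilon$. Apply Theorems 13 and 17. ∎

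## 4 Applications to machine learning

### 4.1 Principal component analysis

The dimensionality reduction routines of [1] need the $k$ principal components to total Frobenius error $O(\xi)$ when a constant fraction of the variance is retained. For $\|A\|=1$, the fitting time given there is $\widetilde O(\mu k^2m/(\theta\epsilon\xi^2))$.

**Corollary 19 (PCA fitting).** The same model can be fitted in time $\widetilde O(\mu\sqrt k\,m/(\epsilon\xi))$, or with $\widetilde O\big((F/\xi)(km/\theta+\sqrt k\,\rho/\epsilon)\big)$ queries.

*Proof.* Set $\delta=\Theta(\xi/\sqrt k)$ in Theorems 8 and 13. ∎

This value of $\delta$ is also in the range where Theorems 15 and 17 match.

### 4.2 Correspondence analysis and latent semantic analysis

These models also need the left singular vectors $u_i$. Our algorithms use only a block-encoding and the state $|A\rangle$, and both are equally available for $A^T$. All upper bounds therefore hold for the $u_i$, with $n$ in place of $m$.

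For $\delta\le1/4$, the relative sign of $\bar u_i$ and $\bar v_i$ is found by a Hadamard test with the singular vector transformation $v_i\mapsto u_i$ of [6], at cost $\widetilde O(\mu/\theta)$ per pair. The error analysis of the representations in [1] then applies unchanged.

## 5 Conclusions

Up to logarithmic factors, we have determined the query complexity of singular vector extraction in two senses: in the worst case over the range of Corollary 18, and for every known spectrum when $\delta\le\min\{\delta_0,1/\sqrt k\}$. The inverse gap multiplies only the effective rank $\rho$, and quantum access can be stronger than a block-encoding by a factor of $\sqrt k$.

Three questions remain open. We do not know whether the gate counts of Theorems 13 and 15 can match their query counts. We have not shown that $F\|\mathbf S\|_2/\delta$ is attainable for every spectrum when $\delta>1/\sqrt k$. Finally, our lower bounds concern the oracles of Definition 1, and do not cover algorithms that also read entries or row norms in binary.

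## Appendix: Related works

**Singular vector extraction.** The closest work is by Chen, Gilyén and de Wolf [2]. They combine unbiased tomography with the noisy power method of Hardt and Price [8], and recover a rank-$q$ projector with $\widetilde O(mq/\delta)$ uses of its block-encoding. Applying this to each $v_iv_i^T$, at cost $\widetilde O(\mu/\epsilon)$ per use, gives the first row of our table. Algorithm 1 follows their pattern of measuring, reloading and refining, and Lemma 4 is a simple variant of their tomography.

Van Apeldoorn et al. [3] estimate a density matrix to operator-norm error $\eta$ with $\widetilde O(m/\eta)$ preparations of a purification. Taking $\eta=\Theta(\theta\epsilon\delta/F^2)$ gives the second row. For ground-state tomography from Hamiltonian evolution and few copies, Wada and Yoshioka [9] obtain matching worst-case bounds proportional to the dimension divided by the gap and the error. Our bounds use the whole spectrum and treat $k$ vectors together.

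**Techniques.** The nested amplification of Lemma 6 follows Ambainis [10]. Reading a linear phase in the Fourier basis is Jordan's gradient algorithm [11], which [3] uses for tomography. The dyadic decomposition in Lemma 9 adapts variance-dependent mean estimation [12,13] to an observable. The sequence of regularizations in Lemma 12 is modeled on the one used for spectral sparsification by Kapralov et al. [14]. Propagating momentum shifts by uncomputation, as in Lemma 14, appears in Verdon, Pye and Broughton [15]. Lemma 16 combines dimension counting [16] with near-identity oracles, which Haah et al. [17] use for unitary estimation.
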